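# Rates of Convergence for Equalized Odds via Boosting: The Surrogate Loss Changes the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study how quickly boosting, followed by equalized odds post-processing, approaches the best fair classifier when each group follows a logistic model with bounded $\ell_1$ norm. For gradient boosting with the logistic loss we determine the worst-case exponents, in both rounds and samples, for every constant learning rate. With full steps, regret $\varepsilon$ takes $\varepsilon^{-10+o(1)}$ rounds, and the sample size must be $\varepsilon^{-12+o(1)}$ times the logarithm of the number of features, whatever stopping rule is used. For AdaBoost on the same problems, the exponents are at most 6 and 8. More generally, AdaBoost at any learning rate has a polynomially better worst case than logistic boosting at any learning rate, although the logistic loss is the negative log-likelihood of the model. The results also hold for AUC and for unconstrained classification.

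## 1 Introduction

A classifier satisfies equalized odds if its true and false positive rates are the same in every protected group. Hardt et al. [11] showed how to impose this condition after training. One fits a score for each group, intersects the regions under the groups' ROC curves, and randomizes between thresholds to reach the best point of the intersection. If the scores are Bayes optimal, the result is the best fair classifier.

In practice the scores come from minimizing a surrogate loss. Building on the strongly proper losses of Agarwal [1], Brown [4] bounds the regret of the post-processed classifier by the surrogate regrets of the scores. That analysis treats the exponential and logistic losses alike, and it gives consistency without a rate. Brown asks whether rates can be obtained under a bound on the parameter vector, and points to the analysis of AdaBoost by Mukherjee et al. [16]. Some restriction is necessary, since the general problem is computationally hard [18].

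Several upper bounds are available. Mukherjee et al. show that AdaBoost comes within $\varepsilon$ of the exponential loss of any combination of norm $B$ in $13B^6\varepsilon^{-5}$ rounds. When the log-odds function is such a combination, this gives classification regret $O(T^{-1/10})$ after $T$ rounds. Zhang and Yu [20] prove surrogate regret $O(n^{-1/4})$, and hence classification regret $O(n^{-1/8})$, for early-stopped logistic boosting with very small steps. They note that their bounds may not be tight. Early-stopped AdaBoost is consistent [2], and faster rates are known for explicitly regularized boosting [3] and for kernel boosting [17].

On the negative side, sharp lower bounds are known for the $L^2$ error of matching pursuit [12], and convex boosters can fail outright under misspecification [15]. These results do not determine the classification regret of boosting in a correctly specified model. Slow convergence of the surrogate would not settle the matter either, because a score can be far from optimal and still rank almost everyone correctly.

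We determine this regret for logistic boosting, and we show that AdaBoost does strictly better. The table lists the rounds, and the samples per group, needed for regret $\varepsilon$ with $p$ features. Factors $\varepsilon^{o(1)}$ and logarithms in the sample size are omitted.

| Algorithm | Learning rate | Rounds | Samples / $\ln p$ | Status |
|---|---|---|---|---|
| Logistic boosting | $1$ | $\varepsilon^{-10}$ | $\varepsilon^{-12}$ | tight |
| Logistic boosting | $\to 0$ | $\varepsilon^{-6}$ | $\varepsilon^{-8}$ | tight |
| AdaBoost | $1$ | $\varepsilon^{-6}$ | $\varepsilon^{-8}$ | upper bound |
| AdaBoost | $\to 0$ | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ | upper bound |

For comparison, minimizing either loss over an $\ell_1$ ball needs only $\varepsilon^{-4}\ln p$ samples.

The direction of the separation may be unexpected. The two losses have the same population minimizer and agree to second order at the origin, up to an additive constant. The logistic loss is often preferred on statistical grounds [10]. However, its linear tails let a greedy algorithm push the score further and further from its target on a shrinking set of points, and the work of repairing that set keeps the informative features from being selected. Under the exponential loss, label noise makes large errors in either direction expensive, which limits this behavior.

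Our upper bounds use the potential argument of DeVore and Temlyakov [8] and Mukherjee et al. [16]. The added ingredient is an inequality which recovers for AdaBoost, even on a sample, the factor of two available in the quadratic setting of [8]. Our lower bounds follow Livshitz and Temlyakov [14] and Klusowski and Siegel [12] in prescribing a trajectory and reading the features off its increments. We construct a trajectory that misranks a constant fraction of the population throughout, and then arrange that the algorithm overfits before reaching its end.

## 2 Preliminaries

### 2.1 ROC Regions and Equalized Odds

Let $(X,Y,A)$ have labels $Y\in\{\pm1\}$ and $k$ groups. Write $\eta_a(x)=\Pr[Y=1\mid X=x,A=a]$ and $p_a=\Pr[Y=1\mid A=a]$. For $c\in[0,1]$, the cost-sensitive error of a classifier is
$$c\Pr[\hat Y=1,Y=-1]+(1-c)\Pr[\hat Y=-1,Y=1].$$
The classifier satisfies *equalized odds* (EO) if $\hat Y$ and $A$ are independent given $Y$.

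A *threshold rule* for a score $f$ predicts $1$ when $f>t$, or when $f\ge t$, for some $t\in[-\infty,\infty]$. Let $H_a(f)$ be the set of pairs (FPR, TPR) on or above the diagonal that mixtures of threshold rules attain in group $a$.

**Definition 1** (Regrets [4]). For scores $(f_a)$, the quantity $\mathrm{regret}^{\mathrm{EO},c}$ is the least error attained on $\bigcap_aH_a(f_a)$, minus the least error of any EO classifier. The quantity $\mathrm{regret}^{\mathrm{IntAUC}}$ is the area of $\bigcap_aH_a(\eta_a)$ minus the area of $\bigcap_aH_a(f_a)$.

As in the main theorem of [4], the thresholds are chosen optimally. For $k=1$ these are ordinary classification and AUC regrets.

### 2.2 The Model

Let $\mathcal G$ be a finite set of features $g:\mathcal X\to[-1,1]$. For $f$ in their span, $\|f\|_1$ is the least value of $\sum_g|\lambda_g|$ over representations $f=\sum_g\lambda_gg$.

**Assumption A.** In each group, $\mathbb E[Y\mid X,A=a]=\tanh f_a^*(X)$, where $\|f_a^*\|_1\le B$.

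Thus $f_a^*$ is half the log-odds, and it minimizes both the exponential and the logistic risk. Also $\min(p_a,1-p_a)\ge1/(1+e^{2B})$. With $n$ samples per group, we measure the statistical difficulty by
$$\gamma=\sqrt{\ln(2kn|\mathcal G|)/n}.$$
We drop the group subscript when working within one group.

### 2.3 Boosting

Let $\hat{\mathbb E}$ denote the sample average. We also consider *population* boosting, for which $\hat{\mathbb E}=\mathbb E$ and $\gamma=0$. The two objectives are
$$J(f)=\hat{\mathbb E}\ln(1+e^{-2Yf})\quad\text{(logistic)},\qquad J(f)=\ln\hat{\mathbb E}e^{-Yf}\quad\text{(AdaBoost)}.$$
The *edge* of $g$ at $f$ is $e(f,g)=-\frac{d}{d\alpha}J(f+\alpha g)\big|_{\alpha=0}$, and $\delta(f)=\max_{g\in\mathcal G}|e(f,g)|$. For the logistic loss, $e(f,g)=\hat{\mathbb E}[(Y-\tanh f)g]$.

**Definition 2** (Boosting [5, 9]). Fix a learning rate $\nu\in(0,1]$ and set $f_0=0$. In round $t$, choose $g\in\pm\mathcal G$ with edge $\delta_t=\delta(f_t)$ and set $f_{t+1}=f_t+\alpha_tg$. Logistic boosting takes $\alpha_t=\nu\delta_t$. AdaBoost takes $\alpha_t=\nu\operatorname{artanh}\delta_t$, and halts if $\delta_t=1$.

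The two step rules agree to first order. Our rates are expressed through
$$\theta=1-\nu/2,\qquad \omega=\begin{cases}\theta&\text{for logistic boosting},\\ 2\theta&\text{for AdaBoost}.\end{cases}$$

### 2.4 Two Standard Facts

**Fact 1** ([7, 1]). Let $X,X'$ be independent and let $p=\Pr[Y=1]$. The AUC regret of a score $f$ equals
$$\frac{1}{2p(1-p)}\,\mathbb E\Big[|\eta(X)-\eta(X')|\Big(\mathbb I\{f\text{ and }\eta\text{ order }X,X'\text{ oppositely}\}+\tfrac12\mathbb I\{f(X)=f(X')\}\Big)\Big].$$

**Fact 2** (Symmetrization, contraction and bounded differences [6, 13]). Suppose $\Phi(x,y,t)$ is bounded by $L$, is $L$-Lipschitz in $t$, and vanishes at $t=0$. With probability at least $1-\pi$,
$$\sup_{\|h\|_1\le S}\big|(\hat{\mathbb E}-\mathbb E)\Phi(X,Y,h(X))\big|\le4LS\sqrt{2\ln(2|\mathcal G|)/n}+L\sqrt{2\ln(1/\pi)/n}.$$

## 3 Rates of Convergence for Equalized Odds

### 3.1 Learning Procedure

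- Run boosting separately on each group.
- On a sample, stop at the first $t$ for which $\delta_t\le\gamma$ or $\sum_{j<t}\alpha_j\ge\gamma^{-1/(1+\omega)}$.
- Choose the best point of $\bigcap_aH_a(f_a)$.

The stopping rule is used only for the upper bound. The lower bounds hold for all stopping times simultaneously.

### 3.2 From Scores to Regret

We need a transfer in each direction. The first is a version of the familiar stability of post-processing (compare [11, 18, 19]).

**Lemma 1.** Let $\hat\eta_a=(1+\tanh f_a)/2$ and
$$\epsilon=\max_a\frac{\mathbb E[\,|\hat\eta_a-\eta_a|\mid A=a]}{\min(p_a,1-p_a)}.$$
Then $\mathrm{regret}^{\mathrm{EO},c}\le\epsilon$ for every $c$, and $\mathrm{regret}^{\mathrm{IntAUC}}\le2\epsilon$.

*Proof.* Suppose some classifier has rates $(u,v)$ in group $a$, with $v-u\ge2\epsilon$. We claim that $(u+\epsilon,v-\epsilon)\in H_a(f_a)$.

For $w\in[0,1]$, a rule that predicts $1$ with probability $h(X)$ satisfies
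$$w\,\mathrm{TPR}-(1-w)\,\mathrm{FPR}=\Big(\frac w{p_a}+\frac{1-w}{1-p_a}\Big)\mathbb E[h(\eta_a-t)\mid A=a]$$
for some $t=t(w)$. The threshold rule $\hat\eta_a>t$ disagrees with the maximizer $\eta_a>t$ only where $|\eta_a-t|\le|\hat\eta_a-\eta_a|$. Its value is therefore at least $w(v-\epsilon)-(1-w)(u+\epsilon)$.

Since this holds for every $w$, convex separation gives a mixture of threshold rules with FPR at most $u+\epsilon$ and TPR at least $v-\epsilon$. Mixing it with points of the diagonal proves the claim.

Now apply the claim in every group to the rates of an optimal EO classifier. If instead $v-u<2\epsilon$, use the diagonal point with both coordinates $(u+v)/2$. Either way, the error increases by at most $\epsilon$. The claim also places a translate of $\bigcap_aH_a(\eta_a)\cap\{v-u\ge2\epsilon\}$ inside $\bigcap_aH_a(f_a)$, and the omitted strip has area at most $2\epsilon$. ∎

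**Definition 3** (Inversion). A score $f$ has a *$(b,\varepsilon)$-inversion* if there are sets $E_+$ and $E_-$, each of probability at least $b$, such that
$$\mathbb E[Y|X]\ge\varepsilon\text{ and }f\le0\text{ on }E_+,\qquad \mathbb E[Y|X]\le-\varepsilon\text{ and }f\ge0\text{ on }E_-.$$

**Lemma 2.** If the groups are identically distributed and every $f_a$ has a $(b,\varepsilon)$-inversion, then $\mathrm{regret}^{\mathrm{EO},1/2}\ge b\varepsilon/2$ and $\mathrm{regret}^{\mathrm{IntAUC}}\ge b^2\varepsilon$.

*Proof.* Here the Bayes classifier satisfies EO. Every threshold rule disagrees with it on all of $E_+$ or on all of $E_-$, which gives the first bound.

The upper boundary of $H_a(f_a)$ is the ROC curve of a nondecreasing transform of $f_a$, obtained by merging the score values under each straight piece of that boundary. This transform reverses or ties every pair in $E_+\times E_-$. Fact 1 gives the second bound. ∎

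### 3.3 Upper Bounds

In this subsection, $C$ denotes constants depending only on $B$ and $\nu$. The first lemma is the argument of [16] with a learning rate.

**Lemma 3.** Let $\|\bar f\|_1\le\bar B$, $R_t=J(f_t)-J(\bar f)$ and $S_t=\bar B+\sum_{j<t}\alpha_j$. For both algorithms,
$$R_t-R_{t+1}\ge\theta\delta_t\alpha_t,\qquad \delta_t\ge R_t/S_t,$$
and $R_t\le R_0(\bar B/S_t)^\theta$ whenever $R_t>0$. For the logistic loss, this remains true if $\hat{\mathbb E}$ is integration against any measure of mass at most one.

*Proof.* The logistic loss has second derivative at most one, so a step gains at least $\alpha_t\delta_t-\alpha_t^2/2=\theta\delta_t\alpha_t$.

An AdaBoost step of length $\alpha$ gains at least $G(\alpha)=-\ln(\cosh\alpha-\delta_t\sinh\alpha)$. Put $\alpha^*=\operatorname{artanh}\delta_t$. On $[0,\alpha^*]$, concavity of $\tanh$ gives $G'(\alpha)=\tanh(\alpha^*-\alpha)\ge\delta_t(1-\alpha/\alpha^*)$. Integrating up to $\nu\alpha^*$ gives the same bound.

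By convexity, $R_t\le e(f_t,\bar f-f_t)\le\delta_tS_t$. While $R_t>0$, it follows that
$$R_{t+1}\le R_t(1-\theta\alpha_t/S_t)\le R_t(S_t/S_{t+1})^\theta.\qquad∎$$

For the rest of the subsection, take $\bar f=f^*$ and $\bar B=B$. For a score $f$, write $z=Y(f^*-f)$. To improve Lemma 3 for AdaBoost, define
$$\psi(z)=ze^z-2(e^z-1),\qquad \chi(z)=\operatorname{sign}(z)\,\psi(\min(|z|,1)).$$
Since $\psi'(z)=(z-1)e^z$, the function $\chi$ is odd, bounded and 1-Lipschitz. Moreover,
$$\chi\le\psi.\tag{1}$$
For $z\ge0$, this holds because $\psi$ is minimized at $1$. For $z<0$, it holds because $\psi$ decreases on $(-\infty,0]$ and
$$\psi(t)+\psi(-t)=2\big(t\sinh t-2\cosh t+2\big)\ge0,$$
as the Taylor series shows.

**Lemma 4.** With probability at least $1-1/n$, the following hold in every group, for all $S\ge B$ and all $f$ with $\|f-f^*\|_1\le S$:

1. $\delta(f^*)\le C\gamma$;
2. $\hat{\mathbb E}[e^{-Yf^*}\chi(z)]\ge-C\gamma S$;
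3. $\mathbb E\min(z^2,1)\le\hat{\mathbb E}\min(z^2,1)+C\gamma S$.

In the population they hold with $\gamma=0$.

*Proof.* The population edges at $f^*$ vanish, and $|f^*|\le B$. The first statement follows from Hoeffding's inequality and a union bound.

Assumption A gives $\eta e^{-f^*}=(1-\eta)e^{f^*}$. Since $\chi$ is odd, $\mathbb E[e^{-Yf^*}\chi(z)]=0$. The other two statements follow from Fact 2, with a union bound over the groups and over the values $S=2^jB\le2B\sqrt n$. For $S>B\sqrt n$ they are trivial, because the functions involved are bounded. ∎

**Lemma 5.** On the event of Lemma 4, $R_t\le C(S_t^{-\omega}+\gamma S_t)$ for all $t$.

*Proof.* For logistic boosting this follows from Lemma 3. For AdaBoost, let $Q$ be expectation under the training distribution reweighted by $e^{-Yf^*}$. With $f=f_t$,
$$e^{R_t}=Q[e^z],\qquad e(f_t,f^*-f_t)=Q[ze^z]/Q[e^z].$$
By (1) and Lemma 4, $Q[\psi(z)]\ge-C_0\gamma S_t$ for a constant $C_0$. Hence, when $R_t\ge0$,
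$$\delta_tS_t\ge e(f_t,f^*-f_t)\ge2(1-e^{-R_t})-C_0\gamma S_t.\tag{2}$$

Put $\tilde R_t=R_t-C_0\gamma S_t$, which is nonincreasing. While it is positive, let $x=\alpha_t/S_t$ and $y=1-e^{-\tilde R_t}\in(0,1)$. Lemma 3 and (2) give
$$\tilde R_{t+1}\le\tilde R_t-\theta\alpha_t(\delta_t+C_0\gamma)\le\tilde R_t-2\theta xy.$$
By convexity in $y$, we have $e^{-2\theta xy}\le1-y+ye^{-2\theta x}$. Therefore
$$e^{\tilde R_{t+1}}-1\le(e^{\tilde R_t}-1)e^{-2\theta x}\le(e^{\tilde R_t}-1)(S_t/S_{t+1})^{2\theta}.$$
Since $\tilde R_0\le B$, we conclude that $\tilde R_t\le(e^B-1)(B/S_t)^{2\theta}$. ∎

**Theorem 1** (Upper Bounds). Under Assumption A, the following bounds hold for $\mathrm{regret}^{\mathrm{IntAUC}}$ and for $\mathrm{regret}^{\mathrm{EO},c}$ at every $c$.

1. After $T$ rounds of population boosting, the regret is at most $CT^{-\omega/(2\omega+4)}$.
2. With probability at least $1-1/n$, the procedure of Section 3.1 has regret at most $C\gamma^{\omega/(2\omega+2)}$.

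*Proof.* Work on the event of Lemma 4, where $|e(f^*,f_t-f^*)|\le C\gamma S_t$. We first show that
$$\mathbb E\min\big((f_t-f^*)^2,1\big)\le C\big(\max(R_t,0)+\gamma S_t\big).\tag{3}$$
The logistic loss is convex, and its second derivative is bounded below on $[-B-1,B+1]$. Thus
$$R_t+e(f^*,f_t-f^*)\ge C^{-1}\hat{\mathbb E}\min(z^2,1).$$
For AdaBoost, $R_t\le B$ and
$$e^{R_t}-1+e(f^*,f_t-f^*)=Q[e^z-1-z]\ge C^{-1}\hat{\mathbb E}\min(z^2,1).$$
In both cases Lemma 4 gives (3). By Lemma 1 and Cauchy–Schwarz, the regrets are at most $C$ times the square root of the right side of (3), maximized over the groups.

In the population, $R_t\ge0$, and we may assume it is positive. Lemma 5 gives $S_t\le CR_t^{-1/\omega}$. Since $\alpha_t\ge\nu\delta_t$, Lemma 3 gives
$$R_t-R_{t+1}\ge\theta\nu R_t^2/S_t^2\ge C^{-1}R_t^{2+2/\omega}.$$
So $R_t^{-1-2/\omega}$ increases by at least a constant in each round, and $R_T\le CT^{-\omega/(\omega+2)}$. This proves the first part.

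For the second part, we may assume that $\gamma$ is smaller than a constant, since otherwise the bound is trivial. Let $\bar S=\gamma^{-1/(1+\omega)}$. The procedure stops, because every earlier step has length at least $\nu\gamma$.

These steps are also bounded above by a constant. For logistic boosting, $\alpha_t\le2$. For AdaBoost, $\delta_t=1$ would force $\delta(f^*)=1$, which Lemma 4 excludes, and $\delta_t<1/2$ gives $\alpha_t<1$. In the remaining case, convexity at $f^*$ gives $R_{t+1}\ge-C\gamma S_{t+1}$, so
$$\alpha_t/4\le R_t-R_{t+1}\le B+C\gamma(B+\bar S+\alpha_t).$$
This implies $\alpha_t\le C$.

At the stopping time we therefore have $S_t\le C\bar S$. If $\delta_t\le\gamma$, then $R_t\le\gamma S_t$ by Lemma 3. Otherwise $S_t\ge\bar S$, and Lemma 5 applies. Either way, the right side of (3) is at most $C\gamma^{\omega/(1+\omega)}$. ∎

The derivation of (3) also applies to a minimizer of $J$ over $\|f\|_1\le B$, with $R\le0$ and $S=2B$. This gives the regret bound $C\gamma^{1/2}$ behind the comparison in the introduction.

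### 3.4 A Slow Path for the Logistic Loss

We first construct a trajectory in continuous time. Fix $\nu$ and a number $\beta\in(1+\theta,2)$. Constants may now depend on $\nu$ and $\beta$, but not on the horizon $U$ introduced below.

**Definition 4** (Path). A *path* consists of a finite measure space, a target $f^*$ with $|f^*|\le1/4$, and functions $(F_u)_{u\ge0}$ with $F_0=0$ and $|F_u-F_v|\le|u-v|$. Write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. The *residual*, *slope* and *competing edge* of the path are
$$r_u=\tanh f^*-\tanh F_u,\qquad s(u)=\langle r_u,\partial_uF_u\rangle,$$
$$D(u)=\max\Big\{4|\langle r_u,f^*\rangle|,\ \sup_{v\ne v'}\frac{|\langle r_u,F_v-F_{v'}\rangle|}{|v-v'|}\Big\}.$$
We require $s$ to agree almost everywhere with a Lipschitz function, and we use that version.

The slope is the rate at which the logistic risk decreases along the path. The competing edge bounds the edge of the target and of every past or future direction. Clearly $|s|\le D$. Under disjoint unions of spaces, $s$ is additive and $D$ is subadditive.

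**Lemma 6.** There is a constant $K\in[1,1/\theta)$ such that, for every $U\ge2$, some path on a probability space has the following properties on $[0,U+1]$.

1. $D(u)\le Ks(u)$.
2. $s(u)\asymp(1+u)^{-\beta}$, and the Lipschitz constant of $s$ is bounded independently of $U$.
3. Every $F_u$ has a $(b,\varepsilon)$-inversion, with $b$ constant and $\varepsilon\asymp U^{-(\beta-1)/2}$. For each $u>0$, $|F_u|$ is bounded away from zero on the two sets of the inversion.

*Proof.* We build three components and take a weighted disjoint union.

*Step 1: a growing error on a shrinking set.* Give $[1,\infty)$ the density $\beta x^{-\beta-1}$, and set $f^*=0$. For a small $\tau\in(0,1)$, let
$$F_u(x)=\min\{\tau u,\ (x-u)_+\}.$$
Then $\partial_vF_v$ equals $0$ for $x<v$, equals $-1$ for $v<x<(1+\tau)v$, and equals $\tau$ beyond that.

For $u\ge1$, the bound $1-\tanh t\le2e^{-2t}$ shows that the $L^1$ distance between $-r_u$ and $\mathbb I\{x>u\}$ is at most
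$$2e^{-2\tau u}u^{-\beta}+\beta u^{-\beta-1}=o(u^{-\beta}).$$
Hence, uniformly in $v$ as $u\to\infty$,
$$\langle r_u,\partial_vF_v\rangle=\max(u,v)^{-\beta}-(1+\tau)\max\big(u,(1+\tau)v\big)^{-\beta}+o(u^{-\beta}).$$

Put $q=1-(1+\tau)^{1-\beta}$, so that $0<q\le\tau$. The main term above equals $qv^{-\beta}$ for $v\ge u$, and lies in $[-\tau u^{-\beta},qu^{-\beta}]$ for $v\le u$. Thus
$$s(u)=(q+o(1))u^{-\beta},\qquad D(u)\le(\tau+o(1))u^{-\beta}.$$
As $\tau\to0$, the ratio $q/\tau$ tends to $\beta-1>\theta$. We can therefore fix $\tau$, a time $u_*$ and $K_1<1/\theta$ such that $s>0$ and $D\le K_1s$ on $[u_*,\infty)$.

*Step 2: reaching time $u_*$.* Call a path *admissible* on an interval if $D\le K's$ there for some $K'\in[1,1/\theta)$. We use the following way of attaching one path to another.

Suppose one path is admissible on $[0,\infty)$ and has positive slope on $[0,u']$, and a second path is admissible on $[u',\infty)$. Give the second path a sufficiently small positive weight. Then the union is admissible on $[0,\infty)$. Indeed, on $[0,u']$ the first slope has a positive minimum and the second path's contribution is bounded, while after $u'$ the two inequalities add. The slope of the union is positive on $[0,u']$, and afterwards wherever the second slope is positive.

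Start with a single point having $f^*=1/4$ and $F_u=\min(u,1/4)$. Here $D=s$ everywhere, and $s>0$ on $[0,1/4)$.

Next, define $\Lambda$ by $\Lambda(0)=0$ and by letting $\Lambda'(t)$ equal $1$, $3-2t$, $-1$ and $0$ on the intervals $[0,1]$, $[1,2]$, $[2,3]$ and $(3,\infty)$, respectively. A single point with $f^*=0$ and $F_u=L\Lambda(u/L)$ is a path. It has $D=s$ on $[2L,\infty)$, and $s>0$ on $[2L,3L)$.

Attach such points successively, with $L_j=\frac1{10}(5/4)^j$ for $j=0,1,\dots$, until $3L_j>u_*$. This is possible because $2L_0<1/4$ and $2L_{j+1}<3L_j$. Finally attach the path of Step 1. The result does not depend on $U$, is admissible everywhere, and has slope $\asymp(1+u)^{-\beta}$.

*Step 3: a weak signal that stays hidden.* Let $\sigma$ be a fair sign and let $V_1,V_2,\dots$ be uniform on $[-1,1]$, all independent. For $j\ge0$, put
$$w_j(u)=\cos^2\!\Big(\frac\pi2\big(\ln(1+u)-j\big)\Big)\,\mathbb I\{|\ln(1+u)-j|\le1\}.$$
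These functions sum to one, and at most two are nonzero at any time. Their derivatives are Lipschitz and of size $O(1/(1+u))$. For a small $\varepsilon$, define a path by
$$\tanh f^*=\varepsilon\sigma,\qquad \tanh F_u=\varepsilon\sum_{j\ge1}w_j(u)(\sigma+4V_j).$$
Then $|\partial_vF_v|=O(\varepsilon/(1+v))$, and
$$r_u=\varepsilon\Big(w_0(u)\sigma-4\sum_{j\ge1}w_j(u)V_j\Big).$$

If $1+u\ge e^2(1+v)$, then $r_u$ has mean zero and is independent of $\partial_vF_v$, so their inner product vanishes. For all other $v$, the inner product is $O(\varepsilon^2/(1+u))$. Also $\langle r_u,f^*\rangle=O(\varepsilon^2w_0(u))$. This component therefore has $D(u)=O(\varepsilon^2/(1+u))$.

Take $\varepsilon=c_1U^{-(\beta-1)/2}$. On $[0,U+1]$ the last bound is $O(c_1^2(1+u)^{-\beta})$. For a small enough constant $c_1$, adding this component to the path of Step 2 preserves admissibility on $[0,U+1]$, with a constant $K$ independent of $U$. After normalizing the total mass, we have properties 1 and 2.

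For $u>0$, consider the event that $\sigma=1$ and that $V_j\le-1/2$ for each $j\ge1$ with $w_j(u)>0$. Within this component it has probability at least $1/32$, and on it
$$\tanh F_u\le-\varepsilon\sum_{j\ge1}w_j(u)<0.$$
This event and its mirror image give the inversion. At $u=0$, use the events $\sigma=\pm1$. ∎

### 3.5 Making Boosting Follow the Path

The competing edge of this path can exceed its slope, so a greedy algorithm would not follow it unaided. We give each feature an additional noise term, which the next feature cancels. The gain from that cancellation makes the next feature the best choice.

**Lemma 7.** There are positive constants $M,b,C$ such that, for every $U\ge2$, there are a distribution, a finite class $\mathcal G$ and an integer $T\ge U^{1+\beta}/C$ with the following properties.

1. Assumption A holds with $B=1/4$, and all features vanish on a *spare region* of probability $M$.
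2. In each of the first $T$ rounds of population logistic boosting, the best feature is unique. Moreover, $\delta_{T-1}\le CU^{-\beta}$.
3. Each of $f_0,\dots,f_T$ has a $(b,U^{-(\beta-1)/2}/C)$-inversion outside the spare region. For $t\ge1$, $|f_t|$ is bounded away from zero on the two sets of the inversion.

*Proof.* Scale the path of Lemma 6 to total mass $M$. Its slope is then $O(M)$ and is $O(M)$-Lipschitz. Here and below, the implicit constants do not depend on $M$ or $U$. Set
$$u_0=0,\qquad \ell_t=\nu Ks(u_t),\qquad u_{t+1}=u_t+\ell_t,$$
and let $T$ be the first index with $u_T\ge U$. Then $\ell_t=O(M)$ and $\ell_{t+1}=(1+O(M))\ell_t$.

We define the intended iterates on three regions.

- On the path region, $f_t=F_{u_t}$.
- On the spare region, of mass $M$, all functions are zero.
- The remaining region has mass $1-2M$. Split it into halves $W_0$ and $W_1$, and equip it with independent fair signs $\xi_0,\dots,\xi_T$. Put
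$$N_t=\ell_t\xi_t\,\mathbb I_{W_{t\bmod2}},\qquad \tanh f^*=N_0,\qquad \tanh f_t=N_0-N_t.$$

Thus $f_0=0$. Write $r_t=\tanh f^*-\tanh f_t$ and $\Delta_t=f_{t+1}-f_t$.

On the path region, the logistic risk drops from $f_t$ to $f_{t+1}$ by
$$\int_{u_t}^{u_{t+1}}s=\ell_t^2\Big(\frac1{\nu K}+O(M)\Big).$$
There $|\Delta_t|\le\ell_t$, and the loss has second derivative at most one. By Taylor expansion at either endpoint, this region contributes $\ell_t^2(\frac1{\nu K}+O(M))$ to both $\langle r_t,\Delta_t\rangle$ and $\langle r_{t+1},\Delta_t\rangle$. For any $j$, its contribution to $\langle r_t,\Delta_j\rangle$ is at most $D(u_t)\ell_j\le\ell_t\ell_j/\nu$ in absolute value.

On $W_0\cup W_1$ we have $r_t=N_t$ and, pointwise, $\Delta_j=(N_j-N_{j+1})(1+O(M^2))$. The $N_t$ are orthogonal, consecutive ones have disjoint supports, and $\langle N_t,N_t\rangle=\ell_t^2(1/2-M)$.

Adding the regions gives $\|\Delta_t\|_\infty\le(1+O(M))\ell_t$ and
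$$\begin{aligned}
\langle r_t,\Delta_t\rangle&=\ell_t^2\Big(\frac1{\nu K}+\frac12+O(M)\Big),\\
\langle r_t,\Delta_{t-1}\rangle&=\ell_t\ell_{t-1}\Big(\frac1{\nu K}-\frac12+O(M)\Big),\\
|\langle r_t,\Delta_j\rangle|&\le\ell_t\ell_j\Big(\frac1\nu+O(M)\Big)\qquad(j\ne t-1,t),\\
4|\langle r_t,f^*\rangle|&\le\ell_t\Big(\frac1\nu+O(M)\Big).
\end{aligned}\tag{4}$$
Since $K\ge1$ and $\nu\le1$, the second line shows that the bound in the third line also holds for $j=t-1$.

For $t<T$, define
$$\alpha_t=\sqrt{\nu\langle r_t,\Delta_t\rangle},\qquad g_t=\Delta_t/\alpha_t.$$
By (4), $\alpha_t=(\rho+O(M))\ell_t$, where
$$\rho^2=1/K+\nu/2>\theta+\nu/2=1.$$
Hence $|g_t|\le1$ for small $M$. With one more independent sign $\xi$, define $g_\pm=4f^*\pm\xi(1-4|f^*|)$ outside the spare region, and $g_\pm=0$ on it. Let $\mathcal G=\{g_0,\dots,g_{T-1},g_+,g_-\}$. Then $f^*=(g_++g_-)/8$, which gives property 1.

At $f_t$, the feature $g_t$ has edge $\alpha_t/\nu=(\rho+O(M))\ell_t/\nu$. By (4), every other feature has absolute edge at most $(1+O(M))\ell_t/\nu$. Fix a sufficiently small constant $M$. Then $g_t$ is the unique choice, the step length is exactly $\alpha_t$, and the next iterate is $f_{t+1}$.

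Finally, $\ell_t\asymp(1+u_t)^{-\beta}$, which gives the bounds on $T$ and $\delta_{T-1}$. The inversions come from Lemma 6. ∎

By taking $K$ close to $1/\theta$ and then $M$ small, we can make the second moments of all these features arbitrarily close to one. Their slow progress is therefore not caused by poor scaling.

### 3.6 Lower Bounds

In both theorems of this subsection, the $k$ groups are identically distributed. "Both regrets" refers to $\mathrm{regret}^{\mathrm{EO},1/2}$ and $\mathrm{regret}^{\mathrm{IntAUC}}$.

**Theorem 2** (Rounds). Fix $k$, $\nu$ and $\zeta>0$. For every sufficiently large $T$, there is a problem satisfying Assumption A with $B=1$ on which population logistic boosting, stopped at any times up to $T$, has both regrets at least $T^{-\theta/(2\theta+4)-\zeta}$.

*Proof.* Apply Lemma 7 with $U=(CT)^{1/(1+\beta)}$. By Lemma 2, both regrets are at least a constant times $T^{-(\beta-1)/(2\beta+2)}$. Take $\beta$ sufficiently close to $1+\theta$. ∎

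**Theorem 3** (Samples). Fix $k$, $\nu$ and $\zeta>0$. For every sufficiently small $\gamma_0>0$, there is a sequence of problems, indexed by $n$, that satisfy Assumption A with $B=1$ and have $\gamma\le\gamma_0$ for large $n$, such that the following holds with probability tending to one. For every choice of stopping times, logistic boosting has both regrets at least $\gamma_0^{\theta/(2\theta+2)+\zeta}$.

*Proof.* We fill the spare region of Lemma 7 with a problem that boosting must overfit before it finishes the slow path. Since $k$ is fixed, it suffices to show that in one group, with probability tending to one, every iterate has a suitable inversion.

*The construction.* Let $m$ be the least power of two exceeding $\gamma_0^{-2}\ln^2(1/\gamma_0)$. Apply Lemma 7 with $U=C_1m^{1/(2\beta)}$, where the constant $C_1$ is chosen below. Both $m$ and $U$ stay fixed as $n\to\infty$.

Divide the spare region into equally likely cells $(i,j)\in[d]\times[m]$, where $d=\lfloor Mn/m\rfloor$. Let $h_1,\dots,h_m$ be the rows of a Sylvester–Hadamard matrix. Add to $\mathcal G$ every function that vanishes outside the spare region and whose restriction to each block $\{i\}\times[m]$ is one of $\pm h_1,\dots,\pm h_m$. There are $(2m)^d$ such features. For small $\gamma_0$,
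$$\gamma^2\to M\ln(2m)/m<\gamma_0^2.$$
Let $\sigma(i,j)=h_2(j)$, where $h_2$ is a balanced row. Set $\tanh f^*=\sigma/2$ on the spare region. Then $\|f^*\|_1\le1/4+\operatorname{artanh}(1/2)<1$.

Every feature is supported either inside or outside the spare region, and the training loss is the sum of the losses on these two parts. The run of the algorithm is therefore an interleaving of two separate greedy runs, which we call the *spare run* and the *main run*. In each round, the run with the larger edge advances.

*The main run.* Its features and the horizon $T$ do not depend on $n$. At each of $f_0,\dots,f_{T-1}$, the empirical edges converge in probability to the population edges. Edges are 1-Lipschitz in the score under the supremum norm, and the population choices are unique. By induction, with probability tending to one, the main run makes the same first $T$ choices, and its iterates are within $o(1)$ of $f_0,\dots,f_T$.

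These iterates retain the inversions of Lemma 7, and the $T$-th step has edge at most $2CU^{-\beta}$. Until that step is taken, every iterate of the full algorithm has a $(b,U^{-(\beta-1)/2}/C)$-inversion.

*The spare run.* Let $J'$ be the contribution of the spare region to the training loss. Put $\kappa=M/200$, and choose $L$ with $e^{-2L}=\kappa$. Let $\bar f$ minimize $J'$ among functions of the cell with values in $[-L,L]$. Clipping to this interval raises the loss of an example by at most $\kappa$, so $J'(\bar f)\le\inf J'+\kappa$, where the infimum is over all functions of the cell.

By Parseval's identity and Cauchy–Schwarz, the Hadamard coefficients of $\bar f$ on each block have absolute sum at most $L\sqrt m$. A product of convex hulls is the convex hull of the product, so $\|\bar f\|_1\le L\sqrt m$.

Apply Lemma 3 to the spare run, with comparator $\bar f$. Here $R_0\le\ln2$ and $\theta\ge1/2$. As long as $R_t\ge\kappa$,
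$$S_t\le L\sqrt m\,\kappa^{-2},\qquad\text{and so}\qquad \delta_t\ge\frac{\kappa^3}{L\sqrt m}.$$
Choose $C_1$ so that $2CU^{-\beta}<\kappa^3/(L\sqrt m)$. The main run then cannot take its $T$-th step until
$$J'\le\inf J'+2\kappa.\tag{5}$$
Since $J'$ never increases, (5) holds at all later times.

*Overfitting.* The number of examples in a cell is asymptotically Poisson with mean one. Call a cell *mislabeled* if it contains exactly one example and that example has label $-\sigma$. For each sign of $\sigma$, the mislabeled cells of that sign form a fraction of all cells that converges in probability to $1/(8e)>0.045$. Concentration follows from bounded differences, since changing one example changes each count by at most two.

The infimum of $J'$ can be taken cell by cell. A cell with a single example and $Yf\le0$ contributes at least $(\ln2)/n$ to $J'-\inf J'$. Under (5), there are at most $3\kappa n=(0.015+o(1))dm$ such cells.

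It follows that at least a fraction $1/40$ of the cells have $\sigma=1$ and $f<0$, and at least that fraction have $\sigma=-1$ and $f>0$. Every iterate satisfying (5) therefore has an $(M/40,1/2)$-inversion.

Each iterate of the algorithm has one of the two inversions. By Lemma 2, both regrets are at least a constant times $m^{-(\beta-1)/(4\beta)}$. Up to logarithmic factors this is $\gamma_0^{(\beta-1)/(2\beta)}$. Take $\beta$ sufficiently close to $1+\theta$. ∎

### 3.7 Separating the Two Losses

**Theorem 4** (Main Result). Fix the number of groups and $B\ge1$, and consider problems satisfying Assumption A. The following statements hold for both $\mathrm{regret}^{\mathrm{EO},1/2}$ and $\mathrm{regret}^{\mathrm{IntAUC}}$.

1. Logistic boosting with learning rate $\nu$ attains the rates
$$T^{-\frac{2-\nu}{12-2\nu}}\qquad\text{and}\qquad\gamma^{\frac{2-\nu}{8-2\nu}}.$$
No stopping rule improves either exponent in the worst case.
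2. AdaBoost with learning rate $\nu'$ attains the rates
$$T^{-\frac{2-\nu'}{8-2\nu'}}\qquad\text{and}\qquad\gamma^{\frac{2-\nu'}{6-2\nu'}}.$$
3. For all $\nu,\nu'\in(0,1]$, each AdaBoost exponent is strictly larger than the corresponding logistic exponent. On the problems of Theorems 2 and 3, the regret of AdaBoost is smaller than that of the best logistic iterates by a factor polynomial in $T$ and in $1/\gamma_0$, respectively.

*Proof.* The first two parts restate Theorems 1–3 with $\theta=1-\nu/2$. For the third, the exponents $\omega/(2\omega+4)$ and $\omega/(2\omega+2)$ are strictly increasing in $\omega$. Logistic boosting has $\omega<1$ at every learning rate, while AdaBoost has $\omega\ge1$. ∎

## 4 Future Directions

We have not determined the exact exponents for AdaBoost. Our bound $T^{-1/6}$ for full steps coincides with the bound of [8] for matching pursuit, where the true exponent is about $0.182$ [12]. It is natural to ask whether AdaBoost has that exponent as well.

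The lower bounds use real-valued features and gradient steps with a constant learning rate. Theorem 3 also takes $\ln|\mathcal G|$ proportional to $n$. It would be useful to know what happens with binary features, with Newton steps, or with polynomially many features.

Finally, the advantage of AdaBoost rests on the identity $\mathbb E[e^{-Yf^*}\chi(z)]=0$, which uses correct specification of the model. We do not know how much of the advantage survives under small misspecification.
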